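# Relative-Error CUR Decomposition from Two Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A CUR decomposition represents a matrix by a few of its own columns and rows, but locating them requires global information. Existing algorithms with relative error bounds obtain this information from a number of matrix-vector products that grows with the target rank $k$. We show that two products suffice. After multiplying an arbitrary matrix by two Gaussian vectors, our algorithm reads $\tilde O(k/\varepsilon)$ columns and rows and returns a CUR decomposition with $1+\varepsilon$ relative error in the Frobenius norm. Up to logarithmic factors, no such decomposition can even contain fewer columns. Two is the exact threshold: with one product and fixed accuracy, $\tilde\Theta(k^2)$ reads are necessary and sufficient. The analysis rests on an exact description of the distribution of a sketch after it has been used to sample pivots.

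## 1 Introduction

CUR decomposition approximates $A\in\mathbb R^{m\times n}$ by a product $CUR$, where $C$ and $R$ consist of columns and rows of $A$. The standard goal is

$$\|A-CUR\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2,\tag{1}$$

where $A_k$ is a best rank-$k$ approximation. For this, $\Theta(k/\varepsilon)$ columns and rows are sufficient (Boutsidis and Woodruff, 2017) and in general necessary (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012).

Reading a column or a row is often far cheaper than multiplying $A$ by a vector. Reads alone cannot give (1), because they may miss a single large entry. The SRCUR algorithm of Chen et al. (2020) combines the two kinds of access in an unusual way. Its selection stage uses sketches with only $O(\log n)$ rows, whatever the target rank. It then reads columns and rows and updates the same sketches after every pivot. Its stated error for $\ell$ columns is $O(\ell\sqrt{mn})\,\sigma_{\ell+1}(A)$, which is far from (1).

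This design suggests a question. *How many products are needed to achieve (1) while reading about as many columns and rows as the output contains?* We show that the answer is two. Our contributions are as follows.

- We give an algorithm that achieves (1) for every matrix with two nonadaptive products and $\tilde O(k/\varepsilon)$ reads. It also yields spectrum-revealing bounds.
- We prove that with one product, even an adaptively chosen one, $\Omega(k^2)$ reads are needed for any constant approximation factor. A variant of our algorithm matches this up to logarithmic factors.
- We show that a sketch that has been used to sample pivots still proposes each column, on average, at a rate at least proportional to its ridge leverage score in the true residual.
- We deduce a dimension-free error bound for the columns chosen by plain randomly pivoted LU with one recycled two-row sketch.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents the algorithms, Section 5 states the guarantees, and Section 6 concludes. Proofs are in the appendices.

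## 2 Notation and Preliminaries

A *product* returns $Ax$ or $x^\top A$ for a chosen vector $x$. A *read* returns one column or one row. Arithmetic is exact. We assume $1\le k<\min(m,n)$ and $0<\varepsilon\le1$. We put $L=\lceil\ln(100n/\varepsilon)\rceil$, and $\tilde O$ hides powers of $L$.

The columns of $A,S,Y$ are $a_j,s_j,y_j$, and $e_j$ is a coordinate vector. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $V\in\mathbb R^{n\times k}$ holds its leading right singular vectors. Let $v_d$ be the $d$-th elementary symmetric polynomial of the $\sigma_i^2$. By the Cauchy–Binet formula,

$$v_d=\sum_{|J|=d}\det(A_{:,J}^\top A_{:,J})=\sum_{|I|=|J|=d}\det(A_{I,J})^2.$$

For $t\ge0$, define

$$K_t(S)=S^\top(I+tSS^\top)^{-1}S.$$

The diagonal entries of $tK_t(S)$ are the ridge leverage scores of $S$ with parameter $1/t$.

The sketching matrix $\Omega\in\mathbb R^{p\times m}$ has independent $N(0,\frac12)$ entries, where $p\in\{1,2\}$. We write $Y=\Omega A$ and $\alpha=p/2$. We use two standard facts.

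**Lemma 1** (Tropp, 2012). *Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|_2\le\rho$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-de^{-1/(8\rho)}$.*

Let $Q$ have $d$ orthonormal columns. A *leverage sample* of size $q'$ is a matrix $\Phi$ with $q'$ independent rows, each equal to $e_i^\top/\sqrt{q'\pi_i}$ with probability $\pi_i=\|Q_{i,:}\|^2/d$.

**Lemma 2** (cf. Drineas et al., 2008). *Let $S=A-QQ^\top A$ and $E=(\Phi Q)^\dagger\Phi A-Q^\top A$. For a fixed matrix $M$ and $x>0$,*

$$\Pr\big(\|EM\|_F^2>x\|SM\|_F^2\big)\le de^{-q'/(8d)}+4d/(q'x).$$

*Proof.* By Lemma 1, $Q^\top\Phi^\top\Phi Q\succeq I/2$ except with probability $de^{-q'/(8d)}$. In that case $\|EM\|_F\le2\|Q^\top\Phi^\top\Phi SM\|_F$. Since $Q^\top S=0$, we have $\mathbb E\|Q^\top\Phi^\top\Phi SM\|_F^2\le(d/q')\|SM\|_F^2$. Apply Markov's inequality. ∎

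## 3 Related Work

### 3.1 CUR Decomposition with Limited Access

Relative error algorithms use leverage scores (Drineas et al., 2008), adaptive sampling (Deshpande and Vempala, 2006; Boutsidis and Woodruff, 2017), or ridge leverage scores (Cohen et al., 2017). They compute their probabilities with access to the whole matrix. Adaptive randomized pivoting (Cortinovis and Kressner, 2024) needs only an approximate row space, which they obtain from $k+2$ products.

Products can be avoided for positive semidefinite matrices (Musco and Woodruff, 2017). For exact rank over a field, Storjohann and Yang (2014) use a random product to find independent rows and columns. To our knowledge, no earlier algorithm achieves relative error for general matrices with $O(1)$ products and a number of reads nearly linear in $k$.

### 3.2 Pivoting with a Recycled Sketch

Melgaard and Gu (2015), Anderson and Gu (2017), and Chen et al. (2020) choose LU pivots from an updated sketch. The Schur complements then depend on the sketch, so the Johnson–Lindenstrauss lemma does not apply to them directly. Pritchard et al. (2025) report accurate CUR decompositions from as few as five products and point out this dependence.

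The closest guarantee is due to Divan and Gilles (2026). They remove the dependence by reserving three new sketch vectors for each pivot, so $\ell$ pivots cost $3\ell$ products. We use their method of summing determinants over pivot sequences.

We borrow three further tools: the golfing scheme (Gross, 2011), rejection sampling of pivots (Epperly et al., 2024), and successive halving (Karnin et al., 2013). Point processes whose intensity is a squared Gaussian field go back to Macchi (1975).

## 4 Our Approaches

We first explain why a sketch can be recycled when pivots are sampled. We then show how to update it accurately from a few rows. Finally, we select the columns and construct the decomposition.

### 4.1 Sampling Pivots from a Recycled Sketch

Algorithm 1 is the truncated LU factorization of Chen et al. (2020), with a two-row sketch and with each maximization replaced by sampling. Equivalently, it is the method of Divan and Gilles (2026) without new sketch vectors. Here $E$ is the current Schur complement, padded with zeros. It is never formed in full.

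**Algorithm 1: LU with a recycled sketch**

1. Take $p=2$ and compute $B=\Omega A$.
2. Repeat $\ell$ times, stopping early if $B=0$:
   - Sample $j$ with probability proportional to $\|B_{:,j}\|^2$, and compute $E_{:,j}$.
   - Sample $i$ with probability proportional to $E_{ij}^2$, and compute $E_{i,:}$.
   - Pivot on $(i,j)$ and set $B\leftarrow B-B_{:,j}E_{i,:}/E_{ij}$.
3. Return the pivot columns $C$ of $A$.

We analyze such methods in continuous time. The state of a *pivot process* is a list of pivot columns, initially empty. Let $P$ be the orthogonal projector onto their span, and put

$$S=(I-P)A,\qquad\Gamma=\Omega P.$$

Each state has a *prediction* $\hat Y$. It may be any function of $A$, the list, $\Gamma$, and auxiliary randomness $\xi$ independent of $\Omega$, provided that $\hat y_j=\Gamma a_j$ whenever $s_j=0$. Column $j$ becomes the next pivot at rate

$$r_j=\|y_j-\hat y_j\|^2.$$

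Algorithm 1 follows the jumps of the process with $\hat Y=\Gamma A_{:,J}A_{I,J}^{-1}A_{I,:}$, where $I,J$ are the pivot rows and columns and $\xi$ drives the choice of rows.

Let $\mathcal F_t$ be generated by $\xi$, the pivots up to time $t$ with their arrival times, and $\Gamma_t$. The following lemma is the basis of the paper.

**Lemma 3.** *Given $\mathcal F_t$, the vector $y_j$ is Gaussian with covariance $\frac12K_t(S_t)_{jj}I_p$. In particular,*

$$\mathbb E[r_j(t)\mid\mathcal F_t]\ge\alpha K_t(S_t)_{jj}.$$

A new sketch would give variance $\frac12\|s_j\|^2$. Reuse replaces this by a ridge leverage score, which is still enough for column selection.

### 4.2 Predicting the Sketch from Rows

To keep the number of pivots small, we want $\hat Y\approx\Gamma A$. Computing $\Gamma A$ would take new products, so Algorithm 2 estimates it from rows. Put $b=10L+1$. A *seed* is a uniformly random array $u\in[0,1]^{b\times m}$.

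**Algorithm 2: Predict$(P,\Gamma,u)$**

1. Put $\pi_i=\min\{1,\,4P_{ii}+\|\Gamma e_i\|^2\}$.
2. For $l\le b$, let $W_l$ be diagonal, with $i$-th entry $1/\pi_i$ if $u_{li}<\pi_i$ and $0$ otherwise.
3. Put $T_0=P$, $T_l=T_{l-1}(I-W_l)P$, and $F=\sum_{l=1}^bT_{l-1}W_l$.
4. If $\|T_b\|_F>1/(2+2\|\Gamma\|_F)$, report failure. Otherwise return $\tilde Y=\Gamma(I-T_b)^{-1}FA$.

Computing $\tilde Y$ requires only the rows with $u_{li}<\pi_i$ for some $l$. Computing a single column $\tilde y_j$ requires only $a_j$. On failure we define $\tilde Y=\Gamma A$.

**Theorem 1.** *For fixed $P$ and $\Gamma$, Algorithm 2 satisfies $\mathbb E\|\tilde y_j-\Gamma a_j\|^2\le4\|s_j\|^2$ for every $j$. It fails with probability at most $4^{1-b}n(1+\|\Gamma\|_F)^2$.*

### 4.3 Column Selection

Reading a new row sample after every pivot is too expensive. Reusing one would make the pivots depend on it. Algorithm 3 therefore uses a fixed pool of seeds only to *propose* columns. Acceptance is decided with fresh seeds, which cost no reads once the proposed column is known.

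Let $c_1,\dots,c_4$ be sufficiently large absolute integer constants, chosen in this order. Put

$$Z=c_1k^{2/p}L^2,\qquad N=c_2LZ,\qquad\beta=16L\varepsilon^{-2/p},\qquad q=\lceil c_3\beta L^4N\rceil.$$

**Algorithm 3: SelectColumns**

1. Compute $Y=\Omega A$. Draw a pool of $b$ seeds. Set $P=0$ and $t=0$.
2. Run Predict with each pool seed to obtain $\tilde Y^{(1)},\dots,\tilde Y^{(b)}$. Put $w_j=\sum_l\|y_j-\tilde y^{(l)}_j\|^2$. Draw $b$ fresh seeds.
3. If all $w_j=0$, set $t=\infty$ and stop. Otherwise advance $t$ by an exponential variable of rate $(1+\beta)\sum_jw_j$. Sample $j$ with probability proportional to $w_j$, and read $a_j$.
4. Compute the $j$-th column of Predict for each fresh seed. Let $\hat y_j$ be their entrywise median, with each entry clipped to within $8\|s_j\|$ of the corresponding entry of $\Gamma a_j$. Put $r_j=\|y_j-\hat y_j\|^2$.
5. With probability $\min\{1,r_j/((1+\beta)w_j)\}$, make $j$ a pivot, update $P$, and go to step 2. Otherwise go to step 3.

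The algorithm also stops after $N$ pivots, after $q$ column reads, or when a pool call fails or would bring the number of distinct rows read above $q$. It returns $t$ and the matrix $C$ of *all* columns read.

### 4.4 Two-Product CUR Decomposition

Sampled regression on $C$ would need about $q/\varepsilon$ rows. Algorithm 4 avoids the extra factor $1/\varepsilon$. If the current subspace captures many significant directions beyond rank $k$, they pay for the regression error. Otherwise half of the subspace can be discarded.

**Algorithm 4: Two-product CUR**

1. Run Algorithm 3 with $p=2$. Let $Q$ be an orthonormal basis for the range of $C$, and put $\lambda=N/(4qt)$.
2. Let $d$ be the number of columns of $Q$. If $d=0$, return $0$. Draw a leverage sample $\Phi$ of size $c_4qL$ and compute $\hat X=(\Phi Q)^\dagger\Phi A$.
3. If $d\le4k$ or $\sigma_{\lfloor d/2\rfloor+1}(\hat X)>4\sqrt\lambda$, return $Q\hat X$.
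4. Replace $Q$ by $QG$, where $G$ holds the leading $\lfloor d/2\rfloor$ left singular vectors of $\hat X$. Go to step 2.

The output has the form $CUR$, where $R$ is the last row sample. The *one-product variant* runs Algorithm 3 with $p=1$ and returns $Q\hat X$ from a single leverage sample of size $\lceil c_4qL/\varepsilon\rceil$.

## 5 Theoretical Analysis

### 5.1 Access Complexity

By construction, Algorithm 4 makes two products and $O(qL^2)=O(kL^{10}/\varepsilon)$ reads. The one-product variant makes $\tilde O(k^2/\varepsilon^3)$ reads. With $P$, $T_l$ and $F$ stored in factored form, the remaining work is $(m+n)\,\mathrm{poly}(k,1/\varepsilon,L)$.

The following lower bounds allow any output and any adaptive order of queries.

**Theorem 2.** *Let $\Lambda\ge1$. Suppose an algorithm makes at most $p$ products and $q$ reads. Suppose that for every $n\times n$ matrix it returns $\tilde A$ with $\|A-\tilde A\|_F^2\le\Lambda\|A-A_k\|_F^2$, with probability at least $2/3$. Then:*

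1. *If $p=0$, then $q\ge2n/3-1$.*
2. *If $p=1$, $k\ge10^5\Lambda$ and $n\ge k^2$, then $q=\Omega(k^2/\Lambda)$.*
3. *For every $p$, we have $p+q\ge k$.*

### 5.2 Error Bounds

Our main result is the following.

**Theorem 3.** *There is an absolute constant $c\ge1$ such that, for every $A$, Algorithm 4 satisfies*

$$\|A-CUR\|_F^2\le(1+c\varepsilon)\|A-A_k\|_F^2$$

*with probability at least $0.9$. The same holds for the one-product variant.*

Rescaling $\varepsilon$ gives (1). If one pays for the optimal middle factor, as SRCUR does, the selection also reveals the spectrum.

**Corollary 1.** *Run Algorithm 4 with rank $\ell$ and $\varepsilon=1/c$, and put $\hat A=CC^\dagger AR^\dagger R$. With probability at least $0.9$, for all $j,k\le\ell$ and in both the spectral and Frobenius norms,*

$$\|A-\hat A_k\|^2\le\|A-A_k\|^2+2\|A-A_\ell\|_F^2,\qquad\sigma_j^2(\hat A)\ge\sigma_j^2(A)-2\|A-A_\ell\|_F^2.$$

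The much simpler Algorithm 1 reads at most $\ell$ columns and $\ell$ rows, and takes $O(\mathrm{nnz}(A)+\ell^2(m+n))$ time.

**Theorem 4.** *Let $\rho=\big((\ell+1)!^2\,v_{\ell+1}\big)^{1/(\ell+1)}$ and $\delta>0$. With probability at least $1-\delta-2^{-\ell-1}$, Algorithm 1 satisfies*

$$\|A-CC^\dagger A\|_F^2\le2(\ell+1)\rho/\delta.$$

### 5.3 Discussion

For fixed accuracy and $n\times n$ matrices with $n\ge k^2$, Theorems 2 and 3 determine the number of reads.

| Products | Reads |
|---|---|
| $0$ | $\Theta(n)$ |
| $1$ | $\tilde\Theta(k^2)$ |
| $2\le p\le k/2$ | $\tilde\Theta(k)$ |

In the bounds of Chen et al. (2020), the additive term corresponding to Corollary 1 is $O(\ell^2mn)\,\sigma_{\ell+1}^2$. Ours is at most $2\min(m,n)\,\sigma_{\ell+1}^2$, but we keep $\tilde O(\ell)$ columns and rows instead of $\ell$.

Divan and Gilles (2026) bound the expected squared norm of the best Schur complement by $3\rho$, using three products per pivot. Theorem 4 uses two products in total. In exchange, it loses a factor of order $\ell$ and controls the projection error rather than the Schur complement.

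## 6 Conclusions

Two Gaussian products provide enough global information for a CUR decomposition of nearly optimal size, and one product does not. The reason is that the conditional covariance of a recycled sketch is a ridge-regularized covariance of the true residual. Our results are theoretical. We have not optimized the logarithmic factors or studied rounding errors, and the best dependence on $\varepsilon$ with one product remains open.

## References

Anderson, D. and Gu, M. (2017). An efficient, sparsity-preserving, online algorithm for low-rank approximation. *ICML*.

Boutsidis, C. and Woodruff, D. P. (2017). Optimal CUR matrix decompositions. *SIAM J. Comput.*, 46(2).

Chen, C., Gu, M., Zhang, Z., Zhang, W., and Yu, Y. (2020). Efficient spectrum-revealing CUR matrix decomposition. *AISTATS*.

Cohen, M. B., Musco, C., and Musco, C. (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*.

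Cortinovis, A. and Kressner, D. (2024). Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv:2412.13992.

Deshpande, A. and Vempala, S. (2006). Adaptive sampling and fast low-rank matrix approximation. *APPROX-RANDOM*.

Divan, R. and Gilles, M. A. (2026). Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287.

Drineas, P., Mahoney, M. W., and Muthukrishnan, S. (2008). Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.*, 30(2).

Epperly, E. N., Tropp, J. A., and Webber, R. J. (2024). Embrace rejection: Kernel matrix approximation by accelerated randomly pivoted Cholesky. Preprint.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57(3).

Gu, M. (2015). Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.*, 37(3).

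Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. *SODA*.

Karnin, Z., Koren, T., and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.

Macchi, O. (1975). The coincidence approach to stochastic point processes. *Adv. Appl. Probab.*, 7(1).

Melgaard, C. and Gu, M. (2015). Gaussian elimination with randomized complete pivoting. arXiv:1511.08528.

Musco, C. and Woodruff, D. P. (2017). Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*.

Pritchard, N., Park, T., Nakatsukasa, Y., and Martinsson, P.-G. (2025). IterativeCUR: Large rank-adaptive approximation from a small recycled sketch. arXiv:2509.21963.

Storjohann, A. and Yang, S. (2014). Linear independence oracles and applications to rectangular and low rank linear systems. *ISSAC*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4).

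## A Pivot Processes

Let $N_t$ be the number of pivots by time $t$. Let $t_i$ be the time of the $i$-th pivot, which may be infinite. Pivots are linearly independent, so $N_t\le n$. All singular values of $S_t$ are nonincreasing in $t$.

**Proof of Lemma 3.** Given $\Omega$ and $\xi$, a history with pivots $j_1,\dots,j_d$ at times $t_1<\dots<t_d\le t$ has density

$$\prod_{i=1}^dr_{j_i}(t_i-)\cdot\exp\Big(-\int_0^t\|\Omega A-\hat Y_u\|_F^2\,du\Big).\tag{2}$$

Fix the history, so that $P=P_t$ and $S=S_t$ are fixed. Write $\Omega=\Gamma+H$ with $H=\Omega(I-P)$.

Each $y_{j_i}=\Gamma a_{j_i}$ and each earlier prediction depends on $\Omega$ only through $\Gamma$. Hence the product in (2) does not involve $H$. Moreover,

$$\Omega A-\hat Y_u=HS+(\Gamma A-\hat Y_u).$$

Multiply (2) by the prior density, which is proportional to $e^{-\|\Gamma\|_F^2-\|H\|_F^2}$. The conditional density of $H$ on the subspace $\{HP=0\}$ is then proportional to

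$$\exp\big(-\operatorname{tr}H(I+tSS^\top)H^\top+\text{a linear function of }H\big).$$

The matrix $I+tSS^\top$ preserves the range of $I-P$. The rows of $H$ are therefore independent Gaussians with covariance $\frac12(I+tSS^\top)^{-1}$ on that range. Finally, $y_j=\Gamma a_j+Hs_j$, and $\hat y_j$ is $\mathcal F_t$-measurable. ∎

Define $\phi_s(t)=\mathbb E\operatorname{tr}K_s(S_t)$ and $\psi(t)=\phi_t(t)$. Monotonicity of the singular values and Lemma 3 give

$$\psi(t)\le\min\Big\{\frac nt,\ \frac kt+\|A-A_k\|_F^2\Big\},\qquad\alpha\int_0^t\psi(u)\,du\le\mathbb EN_t.\tag{3}$$

**Lemma 4.** *Every pivot process has the following properties.*

*(a) For $0<s<t$,*

$$\phi_s(t)\le\int_s^t\frac{\alpha(u-s)^{\alpha-1}}{(t-s)^\alpha}\,\psi(u)\,du.$$

*(b) Let $p=2$, let $N\ge1$ be an integer, and let $\delta>0$. With probability at least $1-\delta$, we have $t\|S_t\|_F^2\le N/\delta$ for all finite $t\le t_N$.*

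*Proof.* Let $G=S^\top S$, so that $K_s=G(I+sG)^{-1}$. A pivot on $j$ replaces $G$ by $G-Ge_je_j^\top G/G_{jj}$. By the Sherman–Morrison formula, it replaces $K_s$ by $K_s-K_se_je_j^\top K_s/(K_s)_{jj}$. Thus $\operatorname{tr}K_s$ drops by

$$\Delta_j=(K_s^2)_{jj}/(K_s)_{jj}.$$

Put $\Delta_j=0$ if $s_j=0$.

Let $0\le s<t$ and $s_j\ne0$. Give each eigenpair $(x,z)$ of $G$ a weight proportional to $z_j^2x/(1+sx)$. The function $(1+sx)/(1+tx)$ decreases and $x/(1+sx)$ increases. Chebyshev's association inequality therefore gives $(K_t)_{jj}\Delta_j\ge(K_sK_t)_{jj}$. Since $K_sK_t=(K_s-K_t)/(t-s)$, Lemma 3 yields

$$\mathbb E\Big[\sum_jr_j\Delta_j\,\Big|\,\mathcal F_t\Big]\ge\alpha\,\frac{\operatorname{tr}K_s(S_t)-\operatorname{tr}K_t(S_t)}{t-s}.\tag{4}$$

The function $\phi_s$ is absolutely continuous, with derivative $-\mathbb E\sum_jr_j\Delta_j$. By (4),

$$\frac d{dt}\big[(t-s)^\alpha\phi_s(t)\big]\le\alpha(t-s)^{\alpha-1}\psi(t).$$

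Integration proves (a).

For (b), the process $t\|S_t\|_F^2+N-N_t$ has drift $\operatorname{tr}K_0-t\sum_jr_j\Delta_j-\sum_jr_j$, where $\Delta_j$ is taken at $s=0$. By (4) and Lemma 3, the conditional expectation of this drift is at most

$$\operatorname{tr}K_0-(\operatorname{tr}K_0-\operatorname{tr}K_t)-\operatorname{tr}K_t=0.$$

Stopped at $t_N$, the process is thus a nonnegative $\mathcal F_t$-supermartingale starting at $N$. The maximal inequality proves (b). ∎

## B Proof of Theorem 1

For a random matrix $X$ with $X=XP$, put

$$\mu(X)=\max_{i:\,0<\pi_i<1}\mathbb E\|Xe_i\|^2/\pi_i,$$

where an empty maximum is zero. Then $\mu(\Gamma)\le1$ and $\mu(P)\le1/4$. If $\pi_i=0$, then $Xe_i=0$. So if $X$ is independent of $W_l$ and $z$ is fixed, $X(I-W_l)z$ has mean zero given $X$, and

$$\mathbb E\|X(I-W_l)z\|^2=\sum_{0<\pi_i<1}(\pi_i^{-1}-1)\,z_i^2\,\mathbb E\|Xe_i\|^2\le\mu(X)\|z\|^2.\tag{5}$$

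Take $z=Pe_i$, and note that $\|Pe_i\|^2\le\pi_i/4$ when $\pi_i<1$. Induction gives $\mu(XT_l)\le4^{-l}\mu(X)$ for $X\in\{\Gamma,P\}$. Summing (5) over $z=Pe_i$ gives

$$\mathbb E\|T_b\|_F^2\le\mu(T_{b-1})\operatorname{tr}P\le4^{-b}n.$$

Markov's inequality proves the bound on the failure probability.

Since $T_{l-1}s_j=0$, we have $XFs_j=-\sum_lXT_{l-1}(I-W_l)s_j$. The terms are martingale differences, so (5) gives

$$\mathbb E\|XFs_j\|^2\le\tfrac43\mu(X)\|s_j\|^2.$$

Telescoping gives $FP=P-T_b=(I-T_b)P$. If the algorithm does not fail, it follows that

$$\tilde y_j-\Gamma a_j=\Gamma Fs_j+\Gamma T_b(I-T_b)^{-1}Fs_j,$$

and $\|\Gamma T_b(I-T_b)^{-1}\|_2\le1$. On failure the error is zero by convention. As $F=PF$, the mean squared error is at most $2(\frac43+\frac13)\|s_j\|^2\le4\|s_j\|^2$. ∎

## C Proof of Theorem 2

It suffices to consider a deterministic algorithm and a random input. We pad inputs with zeros as needed.

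**Parts 1 and 3.** A matrix of rank at most $k$ must be recovered exactly. For part 1, take $A=e_ie_i^\top$ with $i$ uniform. The success probability is at most $(q+1)/n$.

For part 3, take a $k\times k$ Gaussian block. Reads are products with coordinate vectors. After fewer than $k$ queries, there are unit vectors $x,y\in\mathbb R^k$ orthogonal to all left and all right queries, respectively. Then $x^\top Ay$ is conditionally standard normal, so exact recovery has probability zero.

**Part 2.** Put $\sigma=k/200$ and $M=\lfloor(\sigma^2-2)/\Lambda\rfloor$. Then $M\ge2k$, so $\eta=k/(2M)\le1/4$.

Let $A$ be block diagonal with $M$ independent blocks $A^{(i)}=\rho_iu_iw_i^\top$. Here $u_i,w_i$ are independent uniform unit vectors in $\mathbb R^2$. Independently, $\rho_i=\sigma$ with probability $\eta$, and $\rho_i=1$ otherwise. With probability at least $0.99$, at most $k$ blocks have $\rho_i=\sigma$. In that case

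$$\Lambda\|A-A_k\|_F^2\le\Lambda M\le\sigma^2-2.$$

Suppose $q\le M/20$, and let each read reveal its whole block. We may assume that the product is made. We treat a left product $x^\top A$; the argument for a right product is symmetric.

Let $x_i$ be a unit vector parallel to the $i$-th block of $x$, chosen arbitrarily if that block is zero. We reveal every $x_i^\top A^{(i)}$. For an unread block, this vector has a uniform direction, independent of $\rho_i$ and of its length $z_i$. Given $\rho_i$, the length has density $\frac2\pi(\rho_i^2-z^2)^{-1/2}$ on $(0,\rho_i)$.

Call a block *quiet* if $z_i\le1/2$. The blocks unread at the time of the product are independently quiet, each with probability at least $(1-\eta)/3\ge1/4$. With probability at least $0.99$, at least $M/5$ of them are quiet. At least $M/10$ quiet blocks then remain unread at the end.

Given everything revealed, the unread blocks are independent, each conditioned only on its own revealed vector. For a quiet block, the likelihood ratio of $\rho_i=\sigma$ to $\rho_i=1$ is

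$$\sqrt{(1-z_i^2)/(\sigma^2-z_i^2)}\in[0.8/\sigma,\,1].$$

So $\rho_i=\sigma$ with conditional probability at least $0.8\eta/\sigma$. In that case the unobserved part $(I-x_ix_i^\top)A^{(i)}$ has squared Frobenius norm at least $\sigma^2-1$ and a uniformly random sign.

Each unread quiet block therefore has squared error at least $\sigma^2-1$ with probability at least $0.4\eta/\sigma$, independently of the others. The probability that none does is at most $\exp(-0.04M\eta/\sigma)=e^{-4}$. The algorithm succeeds with probability below $0.04$, a contradiction. Hence $q>M/20$. ∎

## D Proof of Theorem 3

Fix any $\tau>0$ with $\tau\ge\|A-A_k\|_F^2$. We prove the error bound $(1+O(\varepsilon))\tau$. The algorithms do not use $\tau$, so the case $A=A_k$ follows by letting $\tau\downarrow0$. Put $t_*=Z/\tau$.

Step 4 of Algorithm 3 defines a prediction for every column, whether or not that column is read. Consider the corresponding pivot process, run forever, with the fresh seeds as $\xi$. Clipping ensures that

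$$\|\hat y_j-\Gamma a_j\|^2\le128\|s_j\|^2.\tag{6}$$

We analyze this process in D.1–D.3. We couple it with Algorithm 3 in D.4 and treat the final regression in D.5.

### D.1 The Number of Pivots

Let $P_J$ be the projector onto the span of $A_{:,J}$. Let $\mathcal G$ be the event that $\|\Omega P_J\|_F^2\le8L|J|$ for every $J$. Since $\mathbb E\exp(\|\Omega P_J\|_F^2/2)\le2^{|J|}$,

$$\Pr(\mathcal G^c)\le\sum_{d\ge1}(2ne^{-4L})^d\le10^{-6}/n.$$

**Lemma 5.** *For every $t>0$, we have $\mathbb EN_t=O(L(k+t\tau))$.*

*Proof.* Put $D=1+(2\pi n^3)^2$. Let $\mathcal H$ be the event that $t_i\le D/\sigma_i^2$ for all $i\le k$ with $\sigma_i>0$.

Fix such an $i$ and put $s=\sigma_i^{-2}$. If $t_i>Ds$, then $\|S_{Ds}\|_2\ge\sigma_i$, and so $s\operatorname{tr}K_s(S_{Ds})\ge1/2$. For both values of $\alpha$, the kernel in Lemma 4(a) is at most $((u-s)(t-s))^{-1/2}$. By (3),

$$\Pr(t_i>Ds)\le\frac{2sn}{\sqrt{(D-1)s}}\int_s^\infty\frac{du}{u\sqrt{u-s}}=n^{-2}.$$

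Thus $\Pr(\mathcal H^c)\le1/n$.

Consider a sequence $J$ of $d>k$ pivots, with orthonormal Gram–Schmidt vectors $x_1,\dots,x_d$. By (6), $r_j\le2\|\Omega s_j\|^2+256\|s_j\|^2$. On $\mathcal G$, the inequality of arithmetic and geometric means bounds the product of the rates along $J$ by

$$\det(A_{:,J}^\top A_{:,J})\prod_{i=1}^d\big(2\|\Omega x_i\|^2+256\big)\le\kappa^d\det(A_{:,J}^\top A_{:,J}),$$

where $\kappa=16L+256$. Drop the exponential in (2), sum over $J$, and integrate over the arrival times allowed by $\mathcal H$. This gives

$$\Pr(N_t\ge d,\ \mathcal G,\ \mathcal H)\le\kappa^d\,d!\,v_d\,\frac{t^{d-k}}{(d-k)!}\prod_{i\le k}\min\{t,D/\sigma_i^2\}.$$

Separating the first $k$ singular values gives

$$v_d\le\sum_{a=0}^k\binom ka\sigma_1^2\cdots\sigma_a^2\,\frac{\tau^{d-a}}{(d-a)!}.$$

The probability is zero for $d>n$. For $d\le n$ it is at most

$$(2\kappa nD)^k\max_{0\le a\le k}\frac{(\kappa t\tau)^{d-a}}{(d-a)!}.$$

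This is at most $1/n$ for

$$d=k+\big\lceil2e\kappa t\tau+k\log_2(2\kappa nD)+\log_2n\big\rceil.$$

Since $N_t\le n$, we obtain $\mathbb EN_t\le d+3$. ∎

### D.2 The Residual of the Pivots

**Lemma 6.** *With probability at least $0.99$,*

$$\int_0^{t_*}\|S_t\|_F^2\,dt\le400Z,\qquad\text{and hence}\qquad\|S_{t_*}\|_F^2\le400\tau.$$

*Proof.* Let $\nu=(\psi-\tau)_+$. Split its integral at $1/\tau$. By (3) and Lemma 5,

$$\int_0^{t_*}\nu\le2\,\mathbb EN_{1/\tau}+k\ln Z=O(k(L+\ln Z)).$$

Put $\theta=1/(500Z)$. Apply Lemma 4(a) with $s=\theta t$, noting that its kernel has total mass one. Integrating in $t$ and exchanging the integrals gives

$$\int_0^{t_*}\phi_{\theta t}(t)\,dt\le Z+\omega\int_0^{t_*}\nu,$$

where

$$\omega=\int_u^{u/\theta}\frac{\alpha(u-\theta t)^{\alpha-1}}{((1-\theta)t)^\alpha}\,dt=\frac{\alpha\theta^{\alpha-1}}{(1-\theta)^\alpha}\int_\theta^1(1-y)^{\alpha-1}y^{-\alpha}\,dy.$$

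For $p=2$ we have $\omega\le2\ln(500Z)$. For $p=1$ we have $\omega\le\pi\sqrt{500Z}$. In both cases $\omega\int\nu\le Z$, because $Z=c_1k^{2/p}L^2$ with $c_1$ large. This step is the source of the different powers of $k$.

By Markov's inequality, with probability at least $0.99$,

$$\int_0^{t_*}\operatorname{tr}K_{\theta t}(S_t)\,dt\le200Z.\tag{7}$$

Suppose $\theta t\|S_t\|_2^2\ge1$ for some $t\le t_*$. Then $\operatorname{tr}K_{\theta u}(S_u)\ge1/(2\theta t)$ for all $u\le t$. The integral in (7) would be at least $250Z$. So on the event (7) there is no such $t$, and $\|S_t\|_F^2\le2\operatorname{tr}K_{\theta t}(S_t)$ throughout. ∎

### D.3 The Additional Columns

Given $\Omega$, $\xi$ and the pivot process, let each column $j$ also be read at the points of an independent Poisson process of rate $\beta r_j$. We call these the *extra reads*.

**Lemma 7.** *Condition on $\mathcal F_{t_*}$ with $\|S_{t_*}\|_F^2\le400\tau$. With probability at least $0.98$, every $C$ that contains the pivots and extra reads up to time $t_*$ satisfies*

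$$\|(I-CC^\dagger)AV\|_F^2=O(\varepsilon\tau).$$

*Proof.* Write $S=S_{t_*}$ and $K=K_{t_*}(S)$. Let $\bar y_j$ be the average of $\hat y_j$ over $[0,t_*]$, which is $\mathcal F_{t_*}$-measurable. For $s_j\ne0$, put

$$z_j=\|y_j-\bar y_j\|^2/K_{jj}.$$

By convexity, the number of extra reads of column $j$ is Poisson with mean at least $\beta t_*K_{jj}z_j$. By Lemma 3 and the upper bound on a Gaussian density, $\Pr(z_j\le x)\le2x^\alpha$.

Put $\delta=\varepsilon^{1/\alpha}$. Call $j$ *bad* if $z_j<\delta$, and *good* otherwise. Let $S_{\rm b}$ be $S$ with all but the bad columns set to zero. Let $D$ be diagonal, with $D_j=\max\{1,z_j/\delta\}$ if $s_j\neq0$ and $D_j=1/\varepsilon$ if $s_j=0$. Then

$$\mathbb E\|S_{\rm b}\|_F^2\le800\varepsilon\tau,\qquad\mathbb ED_j^{-1}\le\int_0^1\min\{1,2\varepsilon/x\}\,dx\le2\varepsilon L.\tag{8}$$

Now condition on $\Omega$ as well. Put

$$M=I+t_*SDS^\top,\qquad g_j=\sqrt{t_*D_j}\,M^{-1/2}s_j.$$

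Then $M^{-1}+\sum_jg_jg_j^\top=I$. Since $D\succeq I$, we have $\|g_j\|^2\le\min\{1,t_*D_jK_{jj}\}$. As $\beta=16L/\delta$, the Poisson mean of a good column is at least $16L\|g_j\|^2$.

Split the count of each good column into $16L$ independent, identically distributed Poisson parts. Each part is nonzero with some probability $\pi_j\ge\|g_j\|^2/2$. Assign it the matrix $g_jg_j^\top/(16L\pi_j)$ if it is nonzero, and $0$ otherwise. These matrices have norm at most $1/(8L)$.

Add the deterministic matrix $M^{-1}+\sum_{j\text{ bad}}g_jg_j^\top$, cut into $8L$ equal pieces. The total has mean $I$, and it equals the identity on the orthogonal complement of the range of $S$. By Lemma 1, it dominates $I/2$ except with probability $ne^{-L}\le0.01$.

Let $\Pi=I-CC^\dagger$. Then $\Pi A=\Pi S$, and $\Pi s_j=0$ for every extra read $j$. Multiplying the matrix inequality by $\Pi M^{1/2}$ on the left and by its transpose on the right gives

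$$\Pi SDS^\top\Pi\preceq t_*^{-1}I+2\,\Pi S_{\rm b}S_{\rm b}^\top\Pi.$$

If $XX^\top\preceq WW^\top$, then $X=WO$ for a contraction $O$. Hence

$$\Pi SD^{1/2}=t_*^{-1/2}O_1+\sqrt2\,\Pi S_{\rm b}O_2$$

with $\|O_1\|_2,\|O_2\|_2\le1$. Multiply by $D^{-1/2}V$, whose spectral norm is at most one:

$$\|\Pi AV\|_F\le t_*^{-1/2}\|D^{-1/2}V\|_F+\sqrt2\,\|S_{\rm b}\|_F.$$

By (8), the right side has second moment $O(\varepsilon Lk\tau/Z+\varepsilon\tau)=O(\varepsilon\tau)$. Markov's inequality completes the proof. ∎

### D.4 Simulation by Algorithm 3

Draw the pool independently of the pivot process, and define $w_j$ in every state as in Algorithm 3. Add further reads at rates $(1+\beta)(w_j-r_j)_+$.

While $w_j\ge r_j$ for all $j$, column $j$ is read at total rate $(1+\beta)w_j$. Such a read is a pivot with probability $r_j/((1+\beta)w_j)$. These are the dynamics of Algorithm 3. We can therefore couple the two so that they agree until the algorithm stops or some $w_j<r_j$.

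**The proposals dominate the rates.** Condition on $\Omega$ and the first $i$ pivots. The pool and the fresh seeds of the resulting state are $2b$ independent seeds.

Consider one entry of the prediction. By Theorem 1, each fresh estimate errs by more than $8\|s_j\|$ with probability at most $1/16$. Clipping therefore changes the median with probability at most $2^b16^{-b/2}=2^{-b}$.

If the fresh median exceeds all the pool estimates, then the largest $(b+1)/2$ of the $2b$ estimates are all fresh. By exchangeability this has probability at most $2^{-b/2}$. The same holds on the lower side.

Outside these events, each entry of $\hat y_j$ lies between two pool estimates, which implies $r_j\le w_j$. There are at most $n+1$ states, with at most $2n$ entries each. On $\mathcal G$ we also have $\|\Gamma\|_F^2\le8Ln$, so Theorem 1 bounds the failure probability of each pool call. With $b=10L+1$, a union bound shows that the following all hold with probability at least $0.99$: the event $\mathcal G$ occurs, no pool call fails, and $w_j\ge r_j$ in every state.

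**The budgets last until $t_*$.** By Lemma 5 and the choice of $c_2$, we have $\mathbb EN_{t_*}\le N/100$. Thus $N_{t_*}<N$ with probability at least $0.99$.

Averaging over the pool alone, Theorem 1 and (6) give

$$\mathbb E_{\rm pool}\,w_j\le3b\big(r_j+132\|s_j\|^2\big).$$

Also $\mathbb E\int_0^{t_*}\sum_jr_j\,dt=\mathbb EN_{t_*}$. Restricted to the event of Lemma 6, the expected number of column reads by time $t_*$ is therefore $O(\beta LN)$.

For the rows, condition on $\Omega\in\mathcal G$ and on a pivot history with $d=N_{t_*}<N$. Let $P^{(a)},\Gamma^{(a)},\pi^{(a)}$ refer to the state after $a$ pivots. The expected number of distinct rows read is at most $b^2\sum_i\max_{a\le d}\pi_i^{(a)}$. The diagonal of $P^{(a)}$ increases with $a$, so $\sum_i\max_aP_{ii}^{(a)}\le N$.

For the other term of $\pi_i^{(a)}$ we use the Rademacher–Menshov argument. We have $\Gamma^{(a)}=\sum_{l\le a}(\Omega x_l)x_l^\top$ with orthonormal $x_l$. Each prefix of $\{1,\dots,d\}$ is a disjoint union of at most $h=1+\log_2n$ dyadic intervals. At each of at most $h$ levels, the squared Frobenius norms of the interval sums add up to at most $\|\Gamma^{(d)}\|_F^2$. By the Cauchy–Schwarz inequality,

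$$\sum_i\max_{a\le d}\|\Gamma^{(a)}e_i\|^2\le h^2\|\Gamma^{(d)}\|_F^2\le8h^2LN.$$

The expected number of rows is thus $O(L^5N)$.

Both expectations are $O(\beta L^4N)$. For large $c_3$, Markov's inequality shows that both counts stay below $q$, except with additional probability $0.01$.

Combine these estimates with Lemmas 6 and 7. With probability at least $0.94$, the coupling holds throughout, and Algorithm 3 returns $t$ and $C$ with

$$t\ge t_*,\qquad\|(I-CC^\dagger)AV\|_F^2=O(\varepsilon\tau).\tag{9}$$

### D.5 The Middle Factor

For the current basis $Q$, we now write

$$X=Q^\top A,\qquad S=A-QX,\qquad E=\hat X-X,\qquad\eta=\|SV\|_F.$$

Orthogonality gives $\|A-Q\hat X\|_F^2=\|S\|_F^2+\|E\|_F^2$. It also gives

$$\|S\|_F^2+\|X-X_k\|_F^2\le\|A-QQ^\top A_k\|_F^2\le\tau+\eta^2.\tag{10}$$

For the one-product variant, Lemma 2 gives $\|E\|_F^2\le\varepsilon\|S\|_F^2$ with probability at least $0.99$. Together with (9) and (10), this proves the claim for $p=1$.

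Let $p=2$. The algorithm stops no later than $t_N$. By Lemma 4(b), except with probability $0.01$, the initial basis satisfies

$$\|S\|_F^2\le100N/t=400q\lambda.$$

This includes the case $t=\infty$, in which the lemma forces $S=0$. By (9), we also have $\lambda\le N\tau/(4qZ)$, and so $kL\lambda\le\varepsilon\tau$.

There are at most $2L$ rounds, and $d\le\min(q,n)$. By Lemma 2 and the choice of $c_4$, with probability at least $0.99$ every round satisfies

$$\|E\|_F^2\le\frac d{1600q}\|S\|_F^2,\qquad\|EV\|_F^2\le\frac d{1600q}\eta^2.\tag{11}$$

We claim that $\|S\|_F\le40\sqrt{q\lambda}$ in every round. While this holds, (11) gives $\|E\|_F^2\le d\lambda$. A halving then increases $\|S\|_F$ by at most

$$\|E\|_F+\|\hat X-\hat X_{\lfloor d/2\rfloor}\|_F\le5\sqrt{d\lambda}.$$

These increments sum to less than $20\sqrt{q\lambda}$, and the initial value is at most $20\sqrt{q\lambda}$. The claim follows by induction.

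A halving increases $\eta^2$ by

$$\|(I-GG^\top)XV\|_F^2\le\big(4\sqrt{k\lambda}+\|EV\|_F\big)^2\le32k\lambda+\frac d{800q}\eta^2.$$

The dimensions $d$ sum to at most $2q$. If $\eta_0$ is the initial value, then in every round

$$\eta^2\le2\eta_0^2+128kL\lambda=O(\varepsilon\tau).$$

If the algorithm stops with $d\le4k$, its squared error is at most $\tau+\eta^2+4k\lambda$.

Otherwise $d>4k$, and at least $d/4$ singular values of $\hat X$ beyond the $k$-th exceed $4\sqrt\lambda$. Then

$$\|X-X_k\|_F\ge\|\hat X-\hat X_k\|_F-\|E\|_F\ge\sqrt{d\lambda}\ge\|E\|_F.$$

By (10), the squared error is at most $\tau+\eta^2$.

In both cases the squared error is $(1+O(\varepsilon))\tau$. The total failure probability is at most $0.08$. ∎

**Proof of Corollary 1.** The matrix $\hat A$ is the orthogonal projection of $A$ onto the space of matrices $CXR$, and this space contains $\hat A_k$. By Theorem 3,

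$$\sum_j\big(\sigma_j^2(A)-\sigma_j^2(\hat A)\big)=\|A-\hat A\|_F^2\le2\|A-A_\ell\|_F^2.$$

Every summand is nonnegative, which gives the singular value bound. The Frobenius bound follows from $\|A-\hat A_k\|_F^2=\|A\|_F^2-\sum_{j\le k}\sigma_j^2(\hat A)$. For the spectral bound, as in Gu (2015), subtract from the Frobenius bound the inequalities $\sigma_i^2(A-\hat A_k)\ge\sigma_{k+i}^2(A)$ for $i\ge2$. ∎

## E Proof of Theorem 4

Consider the pivot process of Algorithm 1, and put $N=\ell+1$. Given $\Omega$, the pivot $(i,j)$ arrives at rate $\|\Omega x\|^2E_{ij}^2$, where $x=E_{:,j}/\|E_{:,j}\|$.

Along a fixed sequence of $N$ pivots, the factors $E_{ij}^2$ multiply to $\det(A_{I,J})^2$. Each factor $\|\Omega x\|^2$ is a standard exponential variable. By Hölder's inequality, their product has expectation at most $N!$.

Each pair $(I,J)$ has at most $N!^2$ orderings, and the ordered arrival times in $[0,t]$ have volume $t^N/N!$. Bounding the survival factor by one gives

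$$\Pr(t_N\le t)\le N!^2\,v_N\,t^N=(\rho t)^N.$$

Take $t=1/(2\rho)$, or let $t\to\infty$ if $\rho=0$. When $t_N>t$, the columns returned by Algorithm 1 include all pivots up to time $t$. By Lemma 4(b), except with additional probability $\delta$,

$$\|A-CC^\dagger A\|_F^2\le\|S_t\|_F^2\le\frac N{\delta t}=\frac{2(\ell+1)\rho}\delta.\qquad∎$$
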